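\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\tF}{\widetilde{\mathcal{F}}}
\newcommand{\tZ}{\widetilde{\mathcal{Z}}}
\newcommand{\tH}{\widetilde{\mathcal{H}}}
\newcommand{\tS}{\widetilde{\mathcal{S}}}
\newcommand{\hZ}{\widehat{\mathcal{Z}}}

\begin{document}

\title{A Test-Vector Proof of the Data-Driven Krasovskii Barrier Theorem
for Time-Delayed Uncertain Polynomial Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Akbarzadeh, Ashoori, Nejati, and Lavaei
on \emph{robust Krasovskii control barrier certificates} (RK-CBC) and robust
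safety controllers (R-SC). It concerns discrete-time input-affine polynomial
systems whose coefficients are unknown, but whose monomial dictionary, constant
delay, and disturbance bound are known. The theorem obtains an RK-CBC and an
R-SC from level-set conditions and a matrix inequality built from one noisy
trajectory. Our proof evaluates that inequality at \emph{one vector} and
completes \emph{one square}, with the original hypotheses and constants. It also
shows that a smaller and weaker matrix inequality suffices. This matters because,
as we prove, the original inequality forces the control term to vanish on the
state set. A scalar example shows that the smaller one can certify a controller
for a system that is unsafe in open loop.
\end{abstract}

\section{Introduction}

\IEEEPARstart{W}{hen} the next state of a system depends on a past state, a
safety certificate has to account for a whole history. When the coefficients of
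the system are also unknown, the certificate has to be checked against
measurements. Together, these two requirements lead to large block matrix
inequalities, and it can be hard to see why such an inequality implies safety.

For known models, barrier certificates were introduced in~\cite{PJ04} and carried
over to delayed systems in~\cite{PJ05}. A recent stochastic version in discrete
time appears in~\cite{Stoch}. For unknown linear systems, van Waarde, Camlibel,
and Mesbahi~\cite{vWCM} describe the models consistent with noisy data by a
quadratic matrix inequality, and design controllers through a matrix S-lemma.
Petersen's lemma offers another route~\cite{BDT}, and linear systems with delays
are treated in~\cite{RFS}. Robust barrier certificates for unknown polynomial
systems without delays are constructed in~\cite{AAL,AANL}.

Akbarzadeh, Ashoori, Nejati, and Lavaei~\cite{Source} handle delays,
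disturbances, and unknown polynomial dynamics together. Their main
result,~\cite[Theorem~2]{Source}, is our subject, and theirs is the only earlier
proof of it that we know. Like the delay-free arguments in~\cite{AAL,AANL}, that
proof starts from the desired decrease of the certificate and works toward the
matrix inequality. It expands the dynamics, applies Young's inequality twice,
inverts a Kronecker product, and passes to a dual inequality by two Schur
complements. It then doubles the data constraint, aligns the blocks with a
selection matrix, applies the S-procedure, and linearizes by a further Schur
complement.

\textbf{Original contributions.} We prove the same theorem
(Theorem~\ref{thm:main}) without these intermediate matrix inequalities. Given a
transition of the system, we build one vector from the current, delayed, and
\emph{disturbed successor} states. At this vector, the data term of the assumed
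inequality is nonpositive, and the other term gives the required decrease after
completing a square. Since the vector always lies in a known subspace, the
inequality can be reduced from order $4n+4M+4N$ to order $3n+2M+N$
(Lemma~\ref{lem:reduced}). Here $n$ is the state dimension, and $M,N$ are the
dictionary sizes. Testing other vectors shows that the original inequality admits
only controllers that have no effect on the state set (Lemma~\ref{lem:zero}). The
theorem is correct, but its hypothesis, as printed, cannot hold for the three
examples in~\cite{Source}. Our proof does not use this degeneracy, and the reduced
inequality does not share it (Section~\ref{sec:case}).

The definitions, the certificate and its telescoping identity, and the statement
of Theorem~\ref{thm:main} are from~\cite{Source}. The quadratic encoding of the
data is that of~\cite{vWCM}. Keeping the successor state as a variable in a
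Lyapunov inequality is a familiar device, developed by de Oliveira and
Skelton~\cite{dOS}. Evaluating a block matrix at a suitable vector is the standard
explanation of the Schur complement~\cite[Appendix~A.5.5]{BV}. What we add is the
choice of a vector that replaces the entire chain above, and the two lemmas just
described.

\section{System Description}

\subsection{Notation and Preliminaries}
Semicolons denote vertical stacking, $I_n$ is the identity matrix, and $\star$
marks a block determined by symmetry. We write $\|\cdot\|$ for the Euclidean norm
and its induced matrix norm. For a symmetric $P\succ0$, we set
$\|x\|_P^2=x^\top Px$, so that $\|x\|_P^2\le\|\sqrt P\|^2\|x\|^2$.

\subsection{Time-Delayed Uncertain Polynomial Systems}

\begin{definition}[\textbf{System}]\label{def:sys}
The system $\Upsilon$, with state set $\X\subseteq\R^n$, input $u(k)\in\R^m$, and
integer delay $h\ge1$, is
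\begin{equation}\label{eq:sys}
x(k+1)=A_1\mathcal M(x(k))+A_2\mathcal M(x(k-h))
+B\mathcal G(x(k),x(k-h))u(k)+w(k),\qquad \|w(k)\|^2\le\delta.
\end{equation}
The entries of $\mathcal M(\cdot)\in\R^M$ and
$\mathcal G(\cdot,\cdot)\in\R^{N\times m}$ are monomials, and $\mathcal M(0)=0$.
These dictionaries, the delay, and the bound $\delta\ge0$ are known. The matrices
$A_1,A_2\in\R^{n\times M}$ and $B\in\R^{n\times N}$ and the disturbance $w$ are
not.
\end{definition}

Every monomial in $\mathcal M(x)$ is divisible by a coordinate of $x$, so we can
fix a polynomial matrix $\mathbb L(x)\in\R^{M\times n}$ with
$\mathcal M(x)=\mathbb L(x)x$ on $\X$. A \emph{history} is a tuple
$\bx=(x,x_1,\dots,x_h)$, where $x_i$ is the state $i$ steps before $x$. Its
successor is $\bx^+=(x^+,x,x_1,\dots,x_{h-1})$, with $x^+$ given
by~\eqref{eq:sys}. Controllers have the form
\begin{equation}\label{eq:fb}
u=\mathcal F_1(x,x_h)x+\mathcal F_2(x,x_h)x_h .
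\end{equation}
The gains are polynomial in~\cite{Source}, but our arguments are pointwise and
need no regularity. We often omit the arguments $(x,x_h)$.

\begin{definition}[\textbf{Robust Safety}]
Let $\X_a,\X_b\subset\X$ be disjoint initial and unsafe sets. The closed loop is
\emph{robustly safe} if, for every initial history in $\X_a^{h+1}$ and every
admissible disturbance sequence, the state does not visit $\X_b$ before it first
leaves $\X$.
\end{definition}

\section{Robust Krasovskii Control Barrier Certificates}

We recall the certificates of~\cite{Source} and the reason they imply safety.

\begin{definition}[\textbf{RK-CBC}]\label{def:cbc}
Let $0<\eta<\beta$, $\gamma>0$, and $\lambda\in(0,1)$ satisfy
$\gamma\delta\le(1-\lambda)\beta$. A function $\B:\R^{n(h+1)}\to[0,\infty)$ is an
RK-CBC for $\Upsilon$ if
\begin{subequations}
\begin{align}
\B(\bx)&\le\eta &&\text{on }\X_a^{h+1},\label{eq:init}\\
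\B(\bx)&\ge\beta &&\text{on }\X_b\times(\X\setminus\X_b)^h,\label{eq:unsafe}
\end{align}
and each $\bx\in\X^{h+1}$ admits an input $u$ for which
\begin{equation}\label{eq:dec}
\B(\bx^+)-\lambda\B(\bx)\le\gamma\|w\|^2\qquad\text{whenever }\|w\|^2\le\delta.
\end{equation}
\end{subequations}
A controller~\eqref{eq:fb} that supplies such inputs is an R-SC.
\end{definition}

\begin{theorem}[\textbf{Safety from an RK-CBC}~\cite{Source}]\label{thm:safe}
If $\Upsilon$ has an RK-CBC with an R-SC, then the resulting closed loop is
robustly safe.
\end{theorem}

\begin{proof}
Initially $\B\le\eta<\beta$. If $\bx\in\X^{h+1}$ and $\B(\bx)<\beta$, then
$\B(\bx^+)<\lambda\beta+\gamma\delta\le\beta$. Hence $\B<\beta$ until the state
leaves $\X$. A first visit to $\X_b$ before that time would
contradict~\eqref{eq:unsafe}.
\end{proof}

\section{Data-Driven Construction of RK-CBC and R-SC}

For $P\succ0$, $\kappa,\lambda\in(0,1)$, and state-dependent matrices
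$\tF_1,\tF_2\in\R^{m\times n}$, the candidate certificate and controller are
\begin{equation}\label{eq:cand}
\B(\bx)=\|x\|_P^2+\kappa\sum_{i=1}^h\lambda^i\|x_i\|_P^2,
\qquad u=\tF_1(x,x_h)Px+\tF_2(x,x_h)Px_h .
\end{equation}
The data come from $T\ge1$ steps of one trajectory of~\eqref{eq:sys}, under
arbitrary inputs. With columns indexed by $k=0,\dots,T-1$, let
\begin{gather*}
X_+=[x(k+1)]_k,\qquad M_-=[\mathcal M(x(k))]_k,\qquad
M_h=[\mathcal M(x(k-h))]_k,\\
G=[\mathcal G(x(k),x(k-h))u(k)]_k,\qquad W_-=[w(k)]_k .
\end{gather*}
All of these except $W_-$ are available to the designer. Define
\begin{equation*}
\Xi_1=\begin{bmatrix}M_-\\ G/2\end{bmatrix},\qquad
\Xi_2=\begin{bmatrix}M_h\\ G/2\end{bmatrix},\qquad
\tZ_1=\begin{bmatrix}\mathbb L(x)P^{-1}\\ \mathcal G\tF_1\end{bmatrix},\qquad
\tZ_2=\begin{bmatrix}\mathbb L(x_h)P^{-1}\\ \mathcal G\tF_2\end{bmatrix}.
\end{equation*}
As in~\cite{Source}, we first write the system equation in this notation.

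\begin{lemma}[\textbf{Block Form of the Dynamics}]\label{lem:block}
Let $\C_i=[A_i\;\;B]$ for $i=1,2$. The data and the closed loop
under~\eqref{eq:cand} satisfy, for all $(x,x_h)\in\X^2$,
\begin{equation}\label{eq:block}
\C_1\Xi_1+\C_2\Xi_2=X_+-W_-,\qquad \C_1\tZ_1Px+\C_2\tZ_2Px_h=x^+-w .
\end{equation}
\end{lemma}

\begin{proof}
The left-hand sides multiply out to $A_1M_-+A_2M_h+BG$ and
$A_1\mathcal M(x)+A_2\mathcal M(x_h)+B\mathcal Gu$. Now use~\eqref{eq:sys}.
\end{proof}

The following is~\cite[Theorem~2]{Source}; condition~\eqref{eq:c3} is
numbered (13c) there.

\begin{theorem}[\textbf{Data-Driven RK-CBC and R-SC}]\label{thm:main}
Consider $\Upsilon$, the data, and $P,\kappa,\lambda,\tF_1,\tF_2$ as above. Let
$\mu_1,\mu_2>0$, $0<\eta<\beta$, and $\alpha:\X^2\to(0,\infty)$. Put
\begin{equation*}
\Delta=(1+\mu_1)(1+\mu_2)-1,\quad \phi_1=\lambda(1-\kappa),\quad
\phi_2=\kappa\lambda^{h+1},\quad
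\gamma=\Big(1+\frac1{\mu_1}+\frac1{\mu_2}\Big)\|\sqrt P\|^2,
\end{equation*}
\begin{equation*}
\mathcal S=\begin{bmatrix}
X_+X_+^\top-T\delta I_n&-X_+\Xi_1^\top&-X_+\Xi_2^\top\\
\star&\Xi_1\Xi_1^\top&\Xi_1\Xi_2^\top\\
\star&\star&\Xi_2\Xi_2^\top\end{bmatrix},\qquad
\tS=\mathsf{blkdiag}(\mathcal S,\mathcal S,0_{2n\times2n}),
\end{equation*}
and, with block sizes $(n,\varphi,\varphi,n,\varphi,\varphi,n,n)$, where
$\varphi=M+N$,
\begin{equation*}
\tH=\begin{bmatrix}
\frac{1+\mu_2}{\Delta}P^{-1}&0&0&-\frac1\Delta P^{-1}&0&0&0&0\\
\star&0&0&0&0&0&\tZ_1&0\\
\star&\star&0&0&0&0&0&0\\
\star&\star&\star&\frac{1+\mu_1}{\Delta}P^{-1}&0&0&0&0\\
\star&\star&\star&\star&0&0&0&0\\
\star&\star&\star&\star&\star&0&0&\tZ_2\\
\star&\star&\star&\star&\star&\star&\phi_1P^{-1}&0\\
\star&\star&\star&\star&\star&\star&\star&\phi_2P^{-1}
\end{bmatrix}.
\end{equation*}
Suppose that $\gamma\delta\le(1-\lambda)\beta$ and
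\begin{subequations}
\begin{align}
\Big(1+\kappa\,\frac{\lambda-\lambda^{h+1}}{1-\lambda}\Big)\,x^\top Px&\le\eta
&&\forall x\in\X_a,\label{eq:c1}\\
x^\top Px&\ge\beta&&\forall x\in\X_b,\label{eq:c2}\\
\tH+\alpha(x,x_h)\,\tS&\succeq0&&\forall(x,x_h)\in\X^2.\label{eq:c3}
\end{align}
\end{subequations}
Then $\B$ in~\eqref{eq:cand} is an RK-CBC for $\Upsilon$, and $u$
in~\eqref{eq:cand} is a corresponding R-SC.
\end{theorem}

\begin{proof}
The weights in $\B$ add up to the factor in~\eqref{eq:c1}, which
gives~\eqref{eq:init}. Since $\B(\bx)\ge\|x\|_P^2\ge0$,
condition~\eqref{eq:c2} gives~\eqref{eq:unsafe}.

To prove~\eqref{eq:dec}, fix $\bx\in\X^{h+1}$ and $w$, and let $x^+$ be the
successor state under $u$. The terms in $x_1,\dots,x_{h-1}$ are the same in
$\B(\bx^+)$ and $\lambda\B(\bx)$, so
\begin{equation}\label{eq:tel}
\B(\bx^+)-\lambda\B(\bx)=\|x^+\|_P^2-\phi_1\|x\|_P^2-\phi_2\|x_h\|_P^2 .
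\end{equation}
We evaluate~\eqref{eq:c3} at the vector
\begin{equation}\label{eq:v}
v=[\,\xi;\ \xi;\ -Px;\ -Px_h\,],\qquad\text{where}\quad
\xi=[\,p;\ \C_1^\top p;\ \C_2^\top p\,],\quad p=Px^+ .
\end{equation}
By the first identity in~\eqref{eq:block} and the Cauchy--Schwarz inequality,
\begin{equation*}
\xi^\top\mathcal S\xi
=\|(X_+-\C_1\Xi_1-\C_2\Xi_2)^\top p\|^2-T\delta\|p\|^2
=\sum_{k=0}^{T-1}\big((w(k)^\top p)^2-\delta\|p\|^2\big)\le0 .
\end{equation*}
Thus $v^\top\tH v\ge-2\alpha\,\xi^\top\mathcal S\xi\ge0$. Let
$\rho=1+\frac1{\mu_1}+\frac1{\mu_2}=\frac{\Delta}{\mu_1\mu_2}$, so that
$\frac{(1+\mu_2)-2+(1+\mu_1)}{\Delta}=1-\frac1\rho$. Reading off the blocks of
$\tH$ and using the second identity in~\eqref{eq:block}, we get
\begin{equation}\label{eq:H}
0\le v^\top\tH v=\Big(1-\frac1\rho\Big)\|x^+\|_P^2-2(x^+)^\top P(x^+-w)
+\phi_1\|x\|_P^2+\phi_2\|x_h\|_P^2 .
\end{equation}
Adding~\eqref{eq:tel} and~\eqref{eq:H} gives
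\begin{equation*}
\B(\bx^+)-\lambda\B(\bx)\le2(x^+)^\top Pw-\frac1\rho\|x^+\|_P^2
=\rho\|w\|_P^2-\frac1\rho\|x^+-\rho w\|_P^2\le\gamma\|w\|^2 .\qedhere
\end{equation*}
\end{proof}

\begin{remark}
The successor $x^+$ in~\eqref{eq:v} includes the disturbance, and $\|x^+\|_P^2$ is
never expanded. The cross terms between the current state, the delayed state, and
the disturbance therefore never arise. Of the original argument, the S-procedure
survives only as the scalar step $v^\top\tH v\ge0$, and the two Young inequalities
as the final square. The Kronecker inverse, the selection matrix, and the Schur
complements are not needed.
\end{remark}

\begin{remark}
As in~\cite{Source}, no rank condition on the data is required. The proof uses the
experimental disturbances only through $W_-W_-^\top\preceq T\delta I_n$, so it
applies to every triple $(A_1,A_2,B)$ that explains the data with such a $W_-$.
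\end{remark}

\subsection{A Smaller Condition for Computing RK-CBC and R-SC}

The proof of Theorem~\ref{thm:main} is complete, and we now ask how much
of~\eqref{eq:c3} it used. The vector~\eqref{eq:v} contains $\xi$ twice, and $\xi$
contains $B^\top p$ twice. Removing these repetitions gives a delayed analogue of
the inequalities in~\cite{vWCM,AAL,AANL}. Keep
$\rho=1+\frac1{\mu_1}+\frac1{\mu_2}$, and set
\begin{equation*}
\Xi=\begin{bmatrix}M_-\\M_h\\G\end{bmatrix},\qquad
\hZ=\begin{bmatrix}\mathbb L(x)P^{-1}&0\\0&\mathbb L(x_h)P^{-1}\\
\mathcal G\tF_1&\mathcal G\tF_2\end{bmatrix},\qquad
D=\begin{bmatrix}\phi_1P^{-1}&0\\0&\phi_2P^{-1}\end{bmatrix}.
\end{equation*}

\begin{lemma}[\textbf{Reduced Condition}]\label{lem:reduced}
In the setting of Theorem~\ref{thm:main}, condition~\eqref{eq:c3} implies the
following inequality of order $3n+2M+N$:
\begin{equation}\label{eq:red}
\begin{bmatrix}
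(1-\frac1\rho)P^{-1}+2\alpha(X_+X_+^\top-T\delta I_n)&-2\alpha X_+\Xi^\top&0\\
\star&2\alpha\,\Xi\Xi^\top&\hZ\\
\star&\star&D\end{bmatrix}\succeq0\qquad\forall(x,x_h)\in\X^2 .
\end{equation}
Theorem~\ref{thm:main} remains true with~\eqref{eq:red} in place
of~\eqref{eq:c3}, the other hypotheses being unchanged.
\end{lemma}

\begin{proof}
Take any $p\in\R^n$, $y\in\R^{2n}$, and $z=[a_1;a_2;b]$ with $a_1,a_2\in\R^M$ and
$b\in\R^N$. For $\xi=[p;a_1;b;a_2;b]$ and $v=[\xi;\xi;y]$, block multiplication
gives
\begin{equation}\label{eq:form}
v^\top(\tH+\alpha\tS)v=\Big(1-\frac1\rho\Big)p^\top P^{-1}p+2z^\top\hZ y+y^\top Dy
+2\alpha\big(\|\Xi^\top z-X_+^\top p\|^2-T\delta\|p\|^2\big).
\end{equation}
This is the quadratic form of~\eqref{eq:red} at $[p;z;y]$, which proves the first
claim. The proof of Theorem~\ref{thm:main} uses~\eqref{eq:c3} only at the
vector~\eqref{eq:v}. That vector is of the present type, with $a_i=A_i^\top p$ and
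$b=B^\top p$, which proves the second claim.
\end{proof}

For fixed $\kappa,\lambda,\rho$, condition~\eqref{eq:red} is linear in
$(P^{-1},\tF_1,\tF_2,\alpha)$, and its order does not depend on $h$. The next lemma
shows that the discarded directions impose a severe restriction.

\begin{lemma}[\textbf{Vanishing of the Control Term}]\label{lem:zero}
In the setting of Theorem~\ref{thm:main}, the following hold.
\begin{enumerate}
\item[(i)] Condition~\eqref{eq:c3} implies $\mathcal G\tF_1=\mathcal G\tF_2=0$, and
hence $\mathcal Gu=0$, on $\X^2$.
\item[(ii)] If $0\in\X$ and $A_1\mathcal M(\bar x)=\bar x$ for some nonzero
$\bar x\in\X$, then~\eqref{eq:c3} has no solution, for any data generated
by~\eqref{eq:sys}.
\end{enumerate}
\end{lemma}

\begin{proof}
For $b\in\R^N$, let $e=[0_n;0_M;b;0_M;-b]$. Since $\Xi_1$ and $\Xi_2$ share the
block $G/2$, we have $e^\top\mathcal Se=\|G^\top b/2-G^\top b/2\|^2=0$.
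Evaluating~\eqref{eq:c3} at $[e;-e;y]$, with $y\in\R^{2n}$, gives
\begin{equation*}
2b^\top[\,\mathcal G\tF_1\;\;\mathcal G\tF_2\,]\,y+y^\top Dy\ge0 .
\end{equation*}
An affine function of $b$ that is nonnegative everywhere has zero linear part.
Since $y$ is arbitrary, (i) follows.

For (ii), suppose that~\eqref{eq:c3} holds, and take $\bx=(\bar x,0,\dots,0)$ and
$w=0$. By (i), $x^+=\bar x$. Our derivation of~\eqref{eq:dec} used none of the
conditions on $\eta$ and $\beta$, so~\eqref{eq:dec} and~\eqref{eq:tel} give
$(1-\phi_1)\|\bar x\|_P^2\le0$. This is impossible, because $\phi_1<1$.
\end{proof}

\begin{remark}
Kernel arguments of this kind are standard; one occurs in the proof
of~\cite[Theorem~13]{vWCM}. A remark in~\cite{Source} notes that rank deficiency of
$\Xi_1$ or $\Xi_2$ restricts the gains. Lemma~\ref{lem:zero} rests on the stacked
matrix $[\Xi_1;\Xi_2]$, which has repeated rows whatever the experiment.
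\end{remark}

\section{Case Study}\label{sec:case}

Both studies below are exact and can be checked by hand.

\subsection{Case Study 1: A Scalar System}
This example shows that~\eqref{eq:red} is strictly weaker than~\eqref{eq:c3}, and
that our proof covers systems that need control to be safe. Consider
\begin{equation*}
x(k+1)=2x(k)+x(k-1)+u(k)+w(k),\qquad\delta=\tfrac1{120},
\end{equation*}
with $\mathcal M(x)=x$, $\mathbb L=\mathcal G=1$, $\X=[-5,5]$, $\X_a=[-1,1]$, and
$\X_b=[-5,-3]\cup[3,5]$. With $u=w=0$, the history $(1,1)$ leads to $3\in\X_b$. By
Lemma~\ref{lem:zero}(i) and Theorem~\ref{thm:safe}, the hypotheses of
Theorem~\ref{thm:main} cannot all hold.

Start an experiment at $x(-1)=1$, $x(0)=0$, and apply the inputs $-1,1,0$. If the
disturbance happens to vanish during these $T=3$ steps, then
\begin{equation*}
M_-=[0\;\;0\;\;1],\qquad M_h=[1\;\;0\;\;0],\qquad G=[-1\;\;1\;\;0],\qquad
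X_+=[0\;\;1\;\;2].
\end{equation*}
Choose $P=1$, $\tF_1=-2$, $\tF_2=-1$, $\kappa=\lambda=\frac12$, $\mu_1=\mu_2=2$,
$\alpha=10$, $\eta=\frac54$, and $\beta=9$. Then $\rho=\gamma=2$,
$\phi_1=\frac14$, and $\phi_2=\frac18$. Conditions~\eqref{eq:c1},~\eqref{eq:c2},
and $\gamma\delta\le(1-\lambda)\beta$ hold. Write $y=[y_1;y_2]$ and
$r=\Xi^\top z-X_+^\top p=[a_2-b;\,b-p;\,a_1-2p]$. Since
$1-\frac1\rho=2\alpha T\delta$, the form~\eqref{eq:form} equals
\begin{align*}
&2(r_3-2r_2)y_1+2r_1y_2+\tfrac14y_1^2+\tfrac18y_2^2+20\|r\|^2\\
&\qquad=\tfrac14(y_1+4r_3-8r_2)^2+\tfrac18(y_2+8r_1)^2+12r_1^2+4(r_2+2r_3)^2\ \ge\ 0 .
\end{align*}
Thus~\eqref{eq:red} holds. By Lemma~\ref{lem:reduced},
$\B(\bx)=x^2+\frac14x_1^2$ is an RK-CBC with R-SC $u(k)=-2x(k)-x(k-1)$.

\subsection{Case Study 2: The Three Original Examples}
Each system in~\cite[Section~V]{Source} satisfies the assumption of
Lemma~\ref{lem:zero}(ii), as the following table shows. Here $s_j$ denotes the
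$j$th coordinate of $s$.
\begin{center}
\begin{tabular}{@{}llll@{}}
\toprule
System&$\X$&$A_1\mathcal M(s)$&$\bar x$\\
\midrule
Academic system&$[-5,5]^2$&$[s_1+0.1s_2;\ s_2+0.1s_1+0.1s_1^2]$&$[-1;0]$\\
Jet engine compressor&$[-10,10]^2$&$[s_1-0.05s_1^3;\ s_2]$&$[0;1]$\\
Spacecraft&$[-10,10]^3$&$[s_1-0.5s_2s_3;\ s_2;\ s_3]$&$[1;0;0]$\\
\bottomrule
\end{tabular}
\end{center}
Hence~\eqref{eq:c3}, as printed in~\cite{Source}, has no exact solution for these
systems. This does not show that the controllers reported there are unsafe. We have
not examined the numerical computations behind them, nor tested~\eqref{eq:red} on
these three systems.

\section{Conclusion}

We proved the data-driven RK-CBC theorem of~\cite{Source}, with its original
hypotheses and constants, by evaluating its matrix inequality at one vector and
completing a square. The same proof works under the smaller
condition~\eqref{eq:red}, which, unlike the original one, allows the controller to
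act on the system. A numerical study of~\eqref{eq:red} on nonlinear examples is
left for future work.

\end{document}
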